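\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\Kb}{\overline{\mathbb K}}
\newcommand{\X}{\mathfrak X}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\str}{str}

\title{Neural networks of fixed size in Fr\'echet spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
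We determine the analytic activation functions $\sigma:\X\to\X$ on an infinite dimensional real Fr\'echet space for which a fixed number of neurons suffices to approximate all continuous functionals on compacts. There are exactly two cases. If the neurons satisfy no common algebraic partial differential equation, then two neurons in one hidden layer suffice. If they satisfy one, then no fixed number suffices, whatever the depth and the size of the weights. The case can be read off from the ranks of the Taylor forms of $\sigma$. The main step is a rigidity theorem for uniform limits of solutions of a higher order analogue of the homogeneous Monge--Amp\`ere equation. Examples of both kinds are given, and we show that the two neurons can be chosen finite dimensional when $\X$ has a Schauder basis.
\end{abstract}
\maketitle

\section{Introduction}

Let $\sigma:\R\to\R$ be continuous. By the theorem of Leshno {\it et al.} \cite{LLPS}, the neurons $x\mapsto\sigma(a^\top x+b)$ span a dense subspace of $C(\R^n;\R)$ precisely when $\sigma$ is not a polynomial. Here the number of neurons is allowed to grow with the accuracy. Benth, Detering and Galimberti \cite{BDG} replaced $\R^n$ by a Fr\'echet space $\X$ and the scalar activation by a nonlinear operator $\sigma:\X\to\X$. A {\em neuron} is then a function
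$$
\mathcal N_{\ell,A,b}(x)=\langle\ell,\sigma(Ax+b)\rangle,\qquad \ell\in\X',\ A\in\mathcal L(\X),\ b\in\X .
$$
They proved that these neurons span a dense subspace of $C(\X;\R)$ when $\sigma$ is bounded and has a separating property of sigmoid type. They also suggested that a good choice of $\sigma$ should reduce the number of neurons considerably.

In this paper we ask how far that number can be reduced. The question is particular to this architecture. A single neuron already has infinitely many parameters, so no count of parameters prevents a network of fixed size from being universal. We answer the question for all analytic $\sigma$: {\em either two neurons in one hidden layer are universal, or no network of fixed size is.} The second alternative covers any depth and any skip connections.

To describe the criterion, restrict a neuron to a finite dimensional subspace and consider the term of degree $d$ in its Taylor series. This is a homogeneous polynomial, and we call the codimension of its complex critical set its {\em rank}. For $d=2$ this is the rank of the Hessian. We show that two neurons are universal if and only if, for every $d\ge2$, these ranks are unbounded. Equivalently, the restricted neurons satisfy no common {\em algebraic} differential equation. This is the counterpart for fixed size of the condition in \cite{LLPS}, which says that the neurons satisfy no common {\em linear} differential equation with constant coefficients.

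The harder half is necessity. The weights are unbounded and the convergence is only uniform, so a differential equation does not pass to the limit. In fact, an algebraic differential equation is in general no obstruction to density; see Rubel \cite{Rubel}, Buck \cite{Buck} and Boshernitzan \cite{Bosh}. We show that the equation arising here is special. The graph of any analytic solution is swept out by algebraic curves of bounded degree, and a large piece of one of these curves survives in every uniform limit.

The situation for scalar activations on $\R^n$, $n\geq 2$, is different. There one hidden layer of fixed width is never universal, while two hidden layers of fixed width are universal for a suitable analytic activation, as Maiorov and Pinkus \cite{MP} deduced from Kolmogorov's superposition theorem. Our result shows that on an infinite dimensional space depth never has this effect.

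{\bf Related literature:} Universal networks of fixed size on $\R^n$ with elementary activations were found by Yarotsky \cite{Yar} and Zhang, Shen and Yang \cite{ZSY}. Cheng, Wang and Wang \cite{CWW} study the least possible number of scalar neurons, which grows with $n$. Geuchen {\it et al.} \cite{GSSV} obtain sharp rates for sums of functions of a fixed number of linear forms. The lower bounds in \cite{CWW,GSSV} concern neurons that see only boundedly many directions, whereas ours may see all of them. Density with a growing number of neurons on infinite dimensional spaces has been developed further by Galimberti \cite{Gal}, Ismailov \cite{Ism} and Sonoda {\it et al.} \cite{Son}. Calafiore, Gaubert and Possieri \cite{CGP} showed that differences of two log-sum-exp functions are universal, which is an instance of our first alternative. We are not aware of an earlier classification.

Our sufficiency proof adapts the theory of forms of high strength, due to Birch \cite{Birch}, Schmidt \cite{Schmidt} and Ananyan and Hochster \cite{AH}. That such forms specialise to all forms in few variables was shown by Kazhdan and Ziegler \cite{KZ}; see also Bik {\it et al.} \cite{BDDE}. For odd degrees over fields such as $\R$ see Lampert and Snowden \cite{LS}. We include short proofs of the versions we need. The case $d=2$ of our rigidity theorem belongs to the classical theory of developable hypersurfaces; see Hartman and Nirenberg \cite{HN}. For general $d$ we borrow three ideas: the prolongation of fundamental forms from Griffiths and Harris \cite{GH}, the joining of algebraic curves into chains from Campana \cite{Campana}, and the argument of Alexandrov and Urysohn that a map which lowers dimension has a large fibre.

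The paper is organised as follows. In Section~\ref{sec:main} we state the main result, Theorem~\ref{thm:main}, and give examples. Section~\ref{sec:two} contains the approximation with two neurons, its finite dimensional version and the link with differential equations. In Section~\ref{sec:rigid} we prove the rigidity result, Theorem~\ref{thm:rigid}. In Section~\ref{sec:deep} we apply it to multi-layer networks and complete the proof.

\section{A dichotomy for networks of fixed size}\label{sec:main}

Throughout, $\X$ is a real infinite dimensional Fr\'echet space. A map is {\em smooth} if its iterated directional derivatives exist and are jointly continuous in the point and the directions. We call $F:\R^n\to\X$ {\em analytic} if it is smooth and $\ell\circ F$ is real analytic for every $\ell\in\X'$. We call $\sigma:\X\to\X$ {\em analytic} if it is smooth and $\sigma\circ F$ is analytic for all such $F$; compare Kriegl and Michor \cite{KM}. On a Banach space, every map that is locally the sum of a convergent power series has this property. No growth condition is imposed.

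Let $\mathfrak N_M(\sigma)$ be the set of functions $\mathcal N:\X\to\R$ of the form
\begin{equation}\label{eq:net}
z_0=x,\qquad z_k=\sigma\Big(b_k+\sum_{j<k}A_{kj}z_j\Big)\quad(1\le k\le M),\qquad \mathcal N(x)=c+\sum_{j=0}^M\langle\ell_j,z_j\rangle,
\end{equation}
with $A_{kj}\in\mathcal L(\X)$, $b_k\in\X$, $\ell_j\in\X'$ and $c\in\R$. It contains every feed-forward network with $M$ neurons. A {\em slice} of $\sigma$ in $n$ variables is a function
$$
u(y)=\langle\ell,\sigma(b+By)\rangle,\qquad y\in\R^n,
$$
where $\ell\in\X'$, $b\in\X$ and $B:\R^n\to\X$ is linear. A {\em form} is a homogeneous polynomial. The Taylor forms of a smooth map $u$ on $\R^n$ are
$$
u_d(x;h)=\sum_{\abs\alpha=d}\partial^\alpha u(x)\frac{h^\alpha}{\alpha!}.
$$

Let $q$ be a form of degree $d\ge2$ in $n$ variables over a field $\K$ of characteristic zero, with algebraic closure $\Kb$. Its (Birch) {\em rank} is
$$
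\rk q=n-\dim\{v\in\Kb^n;\ \nabla q(v)=0\}.
$$
For example, $h_1^d+\dots+h_n^d$ has rank $n$. We use two standard facts.
\begin{itemize}
\item[(R1)] We have $\rk(q+q')\le\rk q+\rk q'$, and a product of two forms of positive degree has rank at most $2$. Indeed, codimension is subadditive for intersections of algebraic cones.
\item[(R2)] Given $n,d,r$, the condition $\rk q\le r$ is equivalent to finitely many polynomial equations over $\Q$ in the coefficients of $q$, the same for every $\K$. This is the upper semicontinuity of fibre dimension for projective morphisms.
\end{itemize}

\begin{definition}\label{def:type}
A smooth map $\sigma:\X\to\X$ has type $(d,r)$, where $d\ge2$ and $r\ge0$ are integers, if $\rk u_d(0;\cdot)\le r$ for every slice $u$ in any number of variables. It is degenerate if it has type $(d,r)$ for some $d$ and $r$, and non-degenerate otherwise.
\end{definition}

Translates of slices are slices, so the bound then holds at every point. The following is our main result.

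\begin{theorem}\label{thm:main}
Let $\X$ be a real infinite dimensional Fr\'echet space and let $\sigma:\X\to\X$ be analytic. The following are equivalent.
\begin{enumerate}
\item $\sigma$ is non-degenerate.
\item For every $f\in C(\X;\R)$, compact $K\subset\X$ and $\varepsilon>0$ there are $\ell\in\X'$, $b\in\X$ and a continuous affine map $T:\X\to\X$ of finite rank such that
\begin{equation}\label{eq:two}
\sup_{x\in K}\abs{f(x)-\langle\ell,\sigma(b+Tx)-\sigma(b-Tx)\rangle}<\varepsilon .
\end{equation}
\item For every $f\in C(\X;\R)$ and compact $K\subset\X$ there is $M\in\N$ such that $f$ is a uniform limit on $K$ of elements of $\mathfrak N_M(\sigma)$.
\item There are no $m,d\in\N$ and no non-zero real polynomial $\Theta$ such that $\Theta\big((\partial^\alpha u)_{\abs\alpha\le d}\big)=0$ for all slices $u$ in $m$ variables.
\end{enumerate}
\end{theorem}

\begin{remark}
The rank also decides ordinary universality. If $\sigma$ has type $(d,0)$, all slices are polynomials of degree less than $d$, and the span of the neurons is not dense. Otherwise there is, for each $d\geq2$, a slice $u$ in one variable with $u^{(d)}(0)\ne0$. As in \cite{LLPS}, difference quotients of $u(t(c+\psi(x)))$ in $t$ then approximate a non-zero multiple of $(c+\psi(x))^d$, for $c\in\R$ and $\psi\in\X'$. These powers span a dense subspace by the Stone--Weierstrass theorem. Thus one hidden layer is not universal at all, is universal only with growing width, or is universal with width two, according as $\inf_d\sup_u\rk u_d(0;\cdot)$ is zero, positive and finite, or infinite.
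\end{remark}

\subsection{Examples of degenerate and non-degenerate activation functions}

\begin{example}
Analytic activations of the form $\sum_j\beta_j(\psi(x))z_j$ with $\psi\in\X'$, as considered in \cite{BDG}, have type $(2,1)$. More generally, let $\sigma(x)=\Phi(P_1(x),\dots,P_s(x))$, with $\Phi:\R^s\to\X$ analytic and $P_i$ continuous scalar polynomials of degree less than $d$. The $d$th Taylor form of a slice lies in the ideal generated by the Taylor forms of positive degree of the restricted $P_i$. By (R1), $\sigma$ has type $(d,2sd)$.

In the same way, a radial activation $\sigma(x)=\phi(\norm x^2)x$ on a Hilbert space, with $\phi$ analytic, has type $(3,4)$. Hence no fixed number of normalisation layers $x\mapsto x/\sqrt{1+\norm x^2}$ is universal, although each is injective and acts nonlinearly in every direction.
\end{example}

\begin{example}
Degeneracy need not be given by a formula of that kind. Let $\X$ be a Hilbert space, let $a:\R\to\X$ be analytic with $\norm{a''}\le1$, let $z\in\X$, and set
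$$
P(t,x)=\langle a(t),x\rangle-(1+\norm x^2)t^2,\qquad g(x)=\max_{t\in\R}P(t,x),\qquad \sigma(x)=g(x)z .
$$
Since $\partial_t^2P\le-1$, the maximiser $t(x)$ is analytic. Fix $b$ and put $t_0=t(b)$. The difference $g-P(t_0,\cdot)$ is divisible by $t(\cdot)-t_0$. It is therefore divisible by $\partial_tP(t_0,\cdot)$, a polynomial of degree at most two that vanishes at $b$. So $\sigma$ has type $(3,4)$.
\end{example}

\begin{example}
On $\ell^2$, let $\sigma$ act on each coordinate by a non-polynomial analytic function that vanishes at $0$. For all $d$ and $n$ some slice has the Taylor form $h_1^d+\dots+h_n^d$, so $\sigma$ is non-degenerate. This is expected, since here a neuron is an infinitely wide classical layer.

The range of a non-degenerate $\sigma$ can also be a line. On $C([0,1])$ let $\sigma(x)$ be the constant function with value $\log\int_0^1e^{x(s)}ds$. Take the slice at $0$ along $n$ non-negative bumps with disjoint supports. Its $d$th Taylor form is $\sum_kc_kh_k^d$, with $c_k>0$, plus at most $d-1$ products. Its rank is at least $n-2(d-1)$, so two neurons are universal. Every element of $\mathfrak N_1(\sigma)$ is convex or concave. Hence the number two in Theorem~\ref{thm:main} cannot be lowered.
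\end{example}

\section{Approximation with two neurons}\label{sec:two}

The positive half of the dichotomy needs only smoothness.

\begin{theorem}\label{thm:two}
If $\sigma:\X\to\X$ is smooth and non-degenerate, then statement (2) of Theorem~\ref{thm:main} holds.
\end{theorem}

We prepare the proof with three lemmas on forms. For $\mathbb F\in\{\R,\C\}$, the {\em strength} $\str_{\mathbb F}q$ is the least number of terms needed to write $q$ as a sum of products of two forms over $\mathbb F$ of positive degree. It is infinite for a non-zero linear form. The strength of a finite list of real forms is the infimum of $\str_\R$ over the non-trivial linear combinations of members of equal degree. The first lemma follows Kazhdan, Lampert and Polishchuk \cite[Lemma 2.4 and Thm.~1.4]{KLP}.

\begin{lemma}\label{lem:local}
Let $W\subset\mathbb F^N$ be a non-empty, locally closed analytic submanifold of codimension $c$, and let $e\ge1$.
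\begin{itemize}
\item[(a)] The forms of degree $e$ that vanish on $W$ lie in an ideal generated by at most $ce$ forms with degrees in $[1,e]$.
\item[(b)] If $F$ is a polynomial of degree $e$ and $\nabla F=0$ on $W$, then the leading form of $F$ has strength at most $c(e-1)$ over $\mathbb F$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $z\in W$ and local equations $w_1(h)=\dots=w_c(h)=0$ of $W-z$ with independent differentials at $0$. If $F$ has degree $e$ and is constant on $W$ near $z$, then $F(z+h)-F(z)=\sum_aw_a(h)B_a(h)$ with power series $B_a$. Comparing terms of degree $e$, we see that the leading form of $F$ is
$$
\sum_{a=1}^c\sum_{j=1}^ew_{a,j}B_{a,e-j},
$$
where the second index denotes the homogeneous part. This gives (a). If $\nabla F(z)=0$, then $B_a(0)=0$ for all $a$. The terms with $j=e$ disappear, which gives (b).
\end{proof}

Apply (b) to the smooth part of a largest component of $\{\nabla q=0\}$. Together with (R1), this gives for a real form $q$ of degree $e\ge2$
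\begin{equation}\label{eq:rkstr}
\rk q\le2\str_\C q\le 2\str_\R q,\qquad \str_\C q\le(e-1)\rk q .
\end{equation}

\begin{lemma}\label{lem:onto}
Let $P=(P_1,\dots,P_k)$ be a list of real forms on $\R^N$ with degrees in $[1,d]$ and strength greater than $2kd$. Then $P:\R^N\to\R^k$ is a submersion at some point. If all degrees are odd, then $P$ is surjective.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the algebraic cone of points where $P$ is not a submersion. It is the union, over unit vectors $\lambda\in\R^k$, of the critical sets of $\sum_i\lambda_iP_i$. A non-empty real algebraic set of codimension $c$ contains an analytic submanifold of codimension $c$. By Lemma~\ref{lem:local}(b), each of these critical sets is therefore empty or of codimension greater than $2k$. Hence $\Sigma$ is empty or
$$
\dim\Sigma\le(N-2k-1)+(k-1)=N-k-2 .
$$
This proves the first claim.

Now let the degrees be odd. We claim that $P$ has a zero outside $\Sigma$. If $\Sigma$ is empty, take the origin. Otherwise $N\geq k+2$, and a generic subspace of dimension $k+1$ meets $\Sigma$ only at the origin. By the Borsuk--Ulam theorem the odd map $P$ has a zero on the unit sphere of that subspace. So the image of $P$ contains a neighbourhood of $0$. It is also invariant under $(y_i)\mapsto(t^{\deg P_i}y_i)$ for $t>0$, and hence equals $\R^k$.
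\end{proof}

Let $g$ be a real form of degree $j\ge1$ on $\R^N$. For a matrix $B\in\R^{N\times m}$ write $g(By)=\sum_{\abs\alpha=j}G_\alpha(B)y^\alpha$. The $G_\alpha$ are forms of degree $j$ in $B$, and
\begin{equation}\label{eq:res}
\text{the list }(G_\alpha)_{\abs\alpha=j}\text{ has strength at least }\str_\R g .
\end{equation}
Indeed, as in \cite[Prop.~2.9]{LS}, the substitution $B=v\lambda^\top$ turns $\sum c_\alpha G_\alpha(B)$ into $g(v)\sum c_\alpha\binom j\alpha\lambda^\alpha$. If $(c_\alpha)\ne0$, this is a non-zero multiple of $g(v)$ for a suitable $\lambda\in\R^m$.

\begin{lemma}\label{lem:univ}
Let $d\ge3$ be odd and $m\in\N$. There is $s=s(d,m)$ with the following property. Let $g_1,g_3,\dots,g_d$ be real forms on $\R^N$ of degrees $1,3,\dots,d$, with $\str_\R g_d>s$. Then for every real form $p$ of degree $d$ on $\R^m$ there is $B\in\R^{N\times m}$ with
$$
g_1\circ B=g_3\circ B=\dots=g_{d-2}\circ B=0,\qquad g_d\circ B=p .
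$$
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the list of coefficients of $g_d\circ B$, and $\mathcal P$ the list of coefficients of the other $g_j\circ B$, all viewed as forms in $B$. As long as $\mathcal P$ has strength at most $2d(\abs{\mathcal G}+\abs{\mathcal P})$, we modify it as follows. Write a non-trivial combination of members of equal degree as a sum of at most that many products. Each product has a factor of odd, smaller degree. Remove one member that occurs in the combination, and add these factors. Every common zero of the new list is a common zero of the old one.

The vector counting the members of degrees $d-2,d-4,\dots,1$ decreases lexicographically at each step, and each such vector has only finitely many possible successors. By K\"onig's lemma the process stops, with $\abs{\mathcal P}\le k_0$ for some $k_0$ depending only on $d$ and $m$. Put $s=2d(\abs{\mathcal G}+k_0)$. By \eqref{eq:res}, Lemma~\ref{lem:onto} applies to the final list $(\mathcal P,\mathcal G)$. It gives a point $B$ at which $\mathcal P$ vanishes and $\mathcal G$ equals the coefficient vector of $p$.
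\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By the Stone--Weierstrass theorem we may assume that $f$ is a polynomial in finitely many $\psi_1,\dots,\psi_{m-1}\in\X'$. Then $f(x)=p(\Psi x)$, where $\Psi x=(1,\psi_1(x),\dots,\psi_{m-1}(x))$ and $p$ is a form of some odd degree $d\ge3$.

By non-degeneracy and \eqref{eq:rkstr}, there is a slice $g(y)=\langle\ell,\sigma(b+Jy)\rangle$ whose Taylor forms $g_j$ at $0$ satisfy $\str_\R g_d>s(d,m)$. Take $B$ from Lemma~\ref{lem:univ} and set $T=JB\Psi$. The terms of even degree cancel in $g(ty)-g(-ty)$. Taylor's formula therefore gives
$$
\frac1{2t^d}\langle\ell,\sigma(b+tTx)-\sigma(b-tTx)\rangle=p(\Psi x)+O(t^2)\qquad(t\to0),
$$
uniformly for $x\in K$. Replace $\ell$ by $\ell/(2t^d)$ and $T$ by $tT$, with $t$ small.
\end{proof}

The two neurons can be truncated in the manner of \cite{BDG}. No Lipschitz condition is needed.

\begin{corollary}
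Let $\X$ have a Schauder basis with projections $\Pi_N$, and let $\sigma$ be smooth and non-degenerate. Given $f$, $K$ and $\varepsilon$, choose $\ell,b,T$ as in \eqref{eq:two}. Then for all large $N$
$$
\sup_{x\in K}\abs{f(x)-\big\langle\ell\circ\Pi_N,\sigma(\Pi_N(b+T\Pi_Nx))-\sigma(\Pi_N(b-T\Pi_Nx))\big\rangle}<\varepsilon .
$$
\end{corollary}
\begin{proof}
The $\Pi_N$ are equicontinuous, so $x_j\to x$ and $N_j\to\infty$ imply $\Pi_{N_j}x_j\to x$. Using this three times, we see that the $N_j$th truncated network at $x_j$ converges to the original network at $x$. On a compact set this implies uniform convergence.
\end{proof}

We can now also relate the rank to differential equations.

\begin{proposition}\label{prop:pde}
For analytic $\sigma$, statements (1) and (4) of Theorem~\ref{thm:main} are equivalent.
\end{proposition}
\begin{proof}
If $\sigma$ has type $(d,r)$, its slices in $r+1$ variables satisfy the equations of (R2). These are not all trivial, because forms of rank $r+1$ exist. So (4) implies (1).

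Conversely, assume (1) and fix $m$ and $d\ge2$. Let $k$ be the number of non-constant monomials of degree at most $d$ in $m$ variables. For each $j=2,\dots,d$ choose a slice, with data $\ell_j,b_j,B_j$, whose $j$th Taylor form at $0$ has rank greater than $8kd^2$. Let $E\subset\X$ be a finite dimensional subspace containing all $b_j$ and the ranges of all $B_j$, and let $L$ be the span of the $\ell_j$. For $(\ell,b)\in L\times E$, let $g_0,g_1,\dots$ be the Taylor forms at $0$ of the slice $g=\langle\ell,\sigma(b+\cdot)\rangle$ on $E$.

Strength does not increase under linear substitutions, so \eqref{eq:rkstr} gives $\rk g_j>4kd$ at $(\ell_j,b_j)$. By (R2), each of the conditions
$$
g_0=0,\qquad g_1=0,\qquad \rk g_j\le4kd\quad(2\le j\le d)
$$
thus defines a proper analytic subset of $L\times E$. Choose $(\ell,b)$ outside all of them. By \eqref{eq:rkstr}, \eqref{eq:res} and Lemma~\ref{lem:onto}, the map $B\mapsto(g_1\circ B,\dots,g_d\circ B)$, defined on linear maps $B:\R^m\to E$, is a submersion somewhere. Since $g_0\neq0$, the $d$-jets at $0$ of the slices $\lambda\,g\circ B$, $\lambda\in\R$, fill a non-empty open set. No non-zero polynomial vanishes there.
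\end{proof}

\section{A rigidity result for uniform limits}\label{sec:rigid}

We turn to the condition $\rk u_d(x;\cdot)<n$ for a function of $n$ variables. It says that the discriminant of the $d$th derivative vanishes. For $d=2$ it is the equation $\det D^2u=0$.

\begin{theorem}\label{thm:rigid}
Let $\Omega\subset\R^n$ be an open ball and $d\ge2$. Let $u^{(k)}$, $k\in\N$, be real analytic functions on $\Omega$ with $\rk u^{(k)}_d(x;\cdot)<n$ for all $x\in\Omega$, and suppose that $u^{(k)}\to f$ uniformly. Then there is a compact connected set $\Gamma\subset\Omega$ with more than one point such that the graph of $f|_\Gamma$ lies in a real algebraic set of dimension one. In particular, $f$ is not of the form $c_0+\sum_{i=1}^nc_ie^{x_i}$ with $c_1,\dots,c_n>0$.
\end{theorem}

The example $u=\phi(\abs x^2)$ on $\R^3$, with $d=3$, shows what to expect. The critical directions of $u_3(x;\cdot)$ give two complex conjugate lines through $x$, along which $u$ is constant. Chains of such lines fill out a sphere, and cutting the sphere with a plane gives a real circle. In general the real curves obtained in this way may be very small, so we also need a topological argument to find a large one.

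We carry out the first steps in an abstract field, which will make the degrees of the curves independent of $k$. Let $\K$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_n$. They extend uniquely to $\Kb$, where they commute with each other and with the automorphisms of $\Kb$ over $\K$. For $a\in\Kb$ put $a_j(h)=\sum_{\abs\alpha=j}\partial^\alpha a\,h^\alpha/\alpha!$. Gradients of these forms are taken in $h$, and
\begin{equation}\label{eq:shift}
\partial a_{j+1}/\partial h_i=(\partial_ia)_j .
\end{equation}

\begin{lemma}\label{lem:prolong}
Let $u\in\K$, $d\geq2$ and $v\in\Kb^n$. If $\nabla u_d(v)=0$, then $\nabla u_j(v)=0$ for all $j\ge d$.
\end{lemma}
\begin{proof}
If $\nabla u_j(v)=0$, then $u_j(v)=0$ by Euler's identity. Applying $\partial_i$ gives
$$
0=(\partial_iu)_j(v)+\nabla u_j(v)\cdot\partial_iv=(\partial_iu)_j(v).
$$
By \eqref{eq:shift}, $\nabla u_{j+1}(v)=0$.
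\end{proof}

In the next two statements we make the following assumption.
\begin{itemize}
\item[(H)] $\K$ is generated over $\Q$ by elements $x_1,\dots,x_n$ with $\partial_ix_j=\delta_{ij}$ and by all $\partial^\alpha u$, $\abs\alpha\ge0$, where $\rk u_d<n$ for some $d\ge2$.
\end{itemize}
A {\em vector field} is a derivation $\sum_iv_i\partial_i$ with $v\in\Kb^n$.

\begin{lemma}\label{lem:lines}
Assume {\rm(H)}. After renumbering the coordinates, there is a vector field $\xi$ with $\xi x_1=1$ such that $\K\subset C(x_1)$, where $C=\{a\in\Kb;\ \xi a=0\}$.
\end{lemma}
\begin{proof}
The cone $S=\{v\in\Kb^n;\ \nabla u_d(v)=0\}$ is not $\{0\}$, so we may assume that it meets the hyperplane $\{h_1=1\}$. Among the affine subspaces of this hyperplane that are defined over $\Q$ and meet $S$, let $\Lambda$ have minimal dimension. Then $S\cap\Lambda$ is finite. Otherwise some coordinate would take infinitely many values on it. By Chevalley's theorem it would take all but finitely many, hence a rational one, contradicting minimality. Choose $v\in S\cap\Lambda$ and put $\xi=\sum_iv_i\partial_i$.

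We first show that $\xi v_i=0$ for all $i$, that is, the trajectories of $\xi$ are lines. By Leibniz' rule,
$$
\tau:\Kb\to\Kb[[t]],\qquad\tau(a)=\sum_{j\ge0}a_j(v)t^j,
$$
is a ring homomorphism. Let $G_i=\partial u_d/\partial h_i$, and let $G_i^\tau$ be obtained by applying $\tau$ to its coefficients. By \eqref{eq:shift} and Lemma~\ref{lem:prolong},
$$
G_i^\tau(v)=\sum_{j\ge0}\binom{d-1+j}{j}(\partial_iu)_{d-1+j}(v)\,t^j=0 .
$$
The system $G_1^\tau(h)=\dots=G_n^\tau(h)=0$, $h\in\Lambda$, has coefficients in the algebraically closed field $\tau(\Kb)$. Its solutions over that field are the finitely many points $\tau(v')$, $v'\in S\cap\Lambda$. By the Nullstellensatz it has no further solutions over the extension $\Kb((t))$. Hence $v=\tau(v')$ for some $v'$. Setting $t=0$ gives $v'=v$, and the coefficient of $t$ gives $\xi v_i=0$.

It follows that $\xi^2x_i=0$ and $\xi^du=d!\,u_d(v)=0$. Since $\xi x_1=1$, an element annihilated by a power of $\xi$ is a polynomial in $x_1$ over $C$. So $x_1,\dots,x_n,u\in C(x_1)$, and it remains to show that $C(x_1)$ is stable under every $\partial_i$.

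For $\theta\in\Q$ put $y_1=x_1$ and $y_i=x_i-(x_1-\theta)v_i\in C$ for $i\ge2$. The determinant of $(\partial_jy_i)$ is a polynomial in $\theta$ over $\Kb$ that takes the value $1$ at $\theta=x_1$. We can therefore choose $\theta\in\Q$ for which it is not zero. Let $\delta_1,\dots,\delta_n$ be the vector fields dual to $y_1,\dots,y_n$. Then $\delta_1=\xi$. The $\delta_j$ commute, because their brackets are vector fields that annihilate all $y_i$. Thus each $\delta_j$ preserves $C$, and hence $C(x_1)$. Finally, $\delta_j=\sum_i(\delta_jx_i)\partial_i$, and the matrix $(\delta_jx_i)$ is invertible with entries in $C(x_1)$. So each $\partial_i$ is a combination of the $\delta_j$ over $C(x_1)$.
\end{proof}

The coefficients of $\xi$ need not lie in $\K$; in the example they are not real. We now join $\xi$ with its conjugates.

\begin{proposition}\label{prop:curves}
Assume {\rm(H)}. There is a non-zero vector field $\eta$ with coefficients in $\K$ such that any two elements of $\K$ are algebraically dependent over $\K^\eta=\{a\in\K;\ \eta a=0\}$.
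\end{proposition}
\begin{proof}
Let $\xi_1,\dots,\xi_s$ be the conjugates over $\K$ of the vector field in Lemma~\ref{lem:lines}, and let $C_j$ be the kernel of $\xi_j$ in $\Kb$. Then $\xi_jx_1=1$, and $\Kb$ is algebraic over $C_j(x_1)$. Put $C_*=\bigcap_jC_j$, and let $\mathfrak L$ be the $\Kb$-space of vector fields that annihilate $C_*$. It contains the $\xi_j$ and is stable under brackets and under conjugation over $\K$. Let $m\ge1$ be its dimension.

We claim that any $m+1$ elements $f_0,\dots,f_m\in\Kb$ are algebraically dependent over $C_*$. For a word $w=(j_1,\dots,j_k)$ consider the composition of formal flows
$$
\Phi_w=\exp(t_1\xi_{j_1})\cdots\exp(t_k\xi_{j_k}),
$$
where derivations act on power series coefficientwise. It is a ring automorphism of $\Kb[[t]]$, $t=(t_1,\dots,t_k)$. We prove the claim in three steps.

{\em Step 1: each $\Phi_w(f_i)$ is algebraic over $\Kb(t)$.} The map $\exp(t_l\xi_j)$ fixes $C_j$ and $t$, and sends $x_1$ to $x_1+t_l$. A series that is algebraic over $\Kb(t)$ is algebraic over $C_j(x_1,t)$, so its image is again algebraic over $\Kb(t)$. Now iterate.

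{\em Step 2: the $\Phi_w(f_i)$ are algebraically dependent over $\Kb$.} Since $\dim\mathfrak L=m$, there is a non-zero $c\in\Kb^{m+1}$ with $\sum_ic_i\,\zeta f_i=0$ for all $\zeta\in\mathfrak L$. For $f\in\Kb$ we have
$$
\frac{\partial}{\partial t_l}\Phi_w(f)=\Phi_w(\zeta_lf),\qquad\zeta_l=\Psi_l^{-1}\xi_{j_l}\Psi_l,\qquad\Psi_l=\exp(t_{l+1}\xi_{j_{l+1}})\cdots\exp(t_k\xi_{j_k}).
$$
The coefficients of the power series $\zeta_l$ are rational multiples of iterated brackets of the $\xi_j$, so they lie in $\mathfrak L$. Hence
$$
\sum_{i=0}^m\Phi_w(c_i)\frac{\partial}{\partial t_l}\Phi_w(f_i)=0\qquad(1\le l\le k).
$$
Thus the algebraic functions $\Phi_w(f_i)$ have a Jacobian matrix of rank at most $m$. In characteristic zero this implies algebraic dependence.

{\em Step 3: a relation over $C_*$.} Let $I_w\subset\Kb[Y_0,\dots,Y_m]$ be the ideal of relations between the $\Phi_w(f_i)$. It is prime, and non-zero by Step 2. Setting variables equal to zero shows that $I_{ww'}\subset I_w\cap I_{w'}$. Choose $w$ with $I_w$ of minimal height. Then $I_w=I_{ww'}\subset I_{w'}$ for all $w'$. Take $0\ne\sum_\alpha p_\alpha Y^\alpha\in I_w$. Comparing coefficients in $\sum_\alpha p_\alpha\Phi_{w'}(f^\alpha)=0$ gives
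\begin{equation}\label{eq:wronski}
\sum_\alpha p_\alpha\,\omega(f^\alpha)=0\quad\text{for every product $\omega$ of the $\xi_j$, including the empty one.}
\end{equation}
Among the non-zero finitely supported solutions $(p_\alpha)$ of \eqref{eq:wronski}, choose one with minimal support and one entry equal to $1$. Apply $\xi_j$ to \eqref{eq:wronski} and subtract the equation for $\xi_j\omega$. This shows that $(\xi_jp_\alpha)$ is a solution with smaller support, so it vanishes. Hence all $p_\alpha$ lie in $C_*$, and the claim follows.

To finish, choose indices $i_1,\dots,i_m$ such that $\mathfrak L$ has a basis $\eta_1,\dots,\eta_m$ with $\eta_ax_{i_b}=\delta_{ab}$. This basis is unique. It is therefore invariant under conjugation, and its coefficients lie in $\K$. The elements $x_{i_1},\dots,x_{i_m}$ are algebraically independent over $C_*$, as one sees by applying the $\eta_a$ to a relation of minimal degree. By the claim, $\Kb$ is algebraic over $C_*(x_{i_1},\dots,x_{i_m})$.

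Put $\eta=\eta_1$. Its kernel $\Kb^\eta$ in $\Kb$ contains $C_*(x_{i_2},\dots,x_{i_m})$, so $\Kb$ is algebraic over $\Kb^\eta(x_{i_1})$. Moreover $\Kb^\eta$ is algebraic over $\K^\eta$. Indeed, applying $\eta$ to the monic minimal equation over $\K$ of an element of $\Kb^\eta$ gives an equation of lower degree, so $\eta$ annihilates all its coefficients. Thus $\K$ has transcendence degree at most one over $\K^\eta$.
\end{proof}

For the topological step we use the elimination of indeterminacies, which follows from the principalisation of ideals by blowings-up (Hironaka \cite{Hir}, Bierstone and Milman \cite[Thm.~1.10]{BM}). We need it in the following form.

\smallskip
{\em Let $\Omega'\Subset\Omega$ be open balls in $\R^n$ and let $\varphi:\Omega\to\R^{\nu}$ be analytic and not identically zero. There are an analytic $n$-manifold $\mathcal M$, a proper analytic map $\pi:\mathcal M\to\Omega'$ and a dense open set $\Omega^\circ\subset\Omega'\setminus\varphi^{-1}(0)$ with these properties: $\pi^{-1}(\Omega^\circ)$ is dense in $\mathcal M$ and is mapped diffeomorphically onto $\Omega^\circ$, and $[\varphi\circ\pi]$ extends to an analytic map $\mathcal M\to\R\mathbb P^{\nu-1}$.}
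\smallskip

By the Segre embedding, the same holds for finitely many maps $\varphi$ simultaneously.

\begin{lemma}\label{lem:fibre}
Let the open ball $\Omega\subset\R^n$ contain a closed ball $Q$ of radius $R$. Let $\varphi_1,\dots,\varphi_L:\Omega\to\R^\nu$ be analytic and not identically zero. Suppose that the map $\rho=([\varphi_1],\dots,[\varphi_L])$ into $\mathbf P=(\R\mathbb P^{\nu-1})^L$ has differential of rank less than $n$ wherever it is defined. Then there are $p\in\mathbf P$ and a compact connected set $\Gamma\subset Q$ of diameter at least $R/2$ such that $\Gamma\times\{p\}$ lies in the closure of the graph of $\rho$.
\end{lemma}
\begin{proof}
Take $Q\subset\Omega'\Subset\Omega$ and $\pi:\mathcal M\to\Omega'$ as above, and let $\tilde\rho:\mathcal M\to\mathbf P$ extend $\rho\circ\pi$. By density, $d\tilde\rho$ has rank less than $n$ everywhere, and $(\pi,\tilde\rho)$ maps into the closure of the graph. Put $\mathcal M_Q=\pi^{-1}(Q)$, a compact set. Suppose that the conclusion fails. Then every component of every fibre $\mathcal M_Q\cap\tilde\rho^{-1}(p)$ has $\pi$-image of diameter less than $R/2$.

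In a compact Hausdorff space each component is the intersection of its clopen neighbourhoods. So each fibre is covered by finitely many disjoint open subsets of $\mathcal M$ whose $\pi$-images have diameter less than $R/2$. On their union $W_p$ there is a locally constant map $c_p:W_p\to\R^n$ with $\abs{c_p-\pi}<R/2$. The sets $V_p=\mathbf P\setminus\tilde\rho(\mathcal M_Q\setminus W_p)$ form an open cover of $\mathbf P$. Choose a finite smooth partition of unity $(\chi_a)$ with $\chi_a$ supported in $V_{p_a}$, and define
$$
\kappa=\sum_a(\chi_a\circ\tilde\rho)\,c_{p_a}:\mathcal M_Q\to\R^n .
$$
This map is continuous and $\abs{\kappa-\pi}<R/2$. Near each point of $O=\pi^{-1}(\operatorname{int}Q)$ it is a smooth function of $\tilde\rho$. By Sard's theorem $\kappa(O)$ is a null set.

Choose $y\in\Omega^\circ\setminus\kappa(O)$ at distance less than $R/2$ from the centre of $Q$. On $\partial O\subset\pi^{-1}(\partial Q)$ the linear homotopy from $\pi$ to $\kappa$ avoids $y$. So the two maps have the same degree modulo $2$ on $O$ at $y$. This degree is $1$ for $\pi$, as $y$ is a regular value with one preimage, and it is $0$ for $\kappa$. This is a contradiction.
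\end{proof}

We can now combine the algebraic and the topological step.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $\mathbb M$ be the field of fractions of the ring of real analytic functions on $\Omega$. Form its ultrapower along a free ultrafilter on $\N$, with the $\partial_i$ acting termwise. Let $u$ be the class of $(u^{(k)})$, and let $\K$ be the subfield generated by the coordinates and all $\partial^\alpha u$. The equations in (R2) hold identically on $\Omega$ for every $k$, hence in $\K$. So (H) holds.

Write $x_0=u$. Proposition~\ref{prop:curves} gives $\eta\ne0$ and, for $0\le i<j\le n$, non-zero polynomials $P_{ij}$ over $\K^\eta$ with $P_{ij}(x_i,x_j)=0$. Let $D$ bound their degrees. These are finitely many equations and inequations in the ultrapower, so they hold simultaneously for infinitely many $k$. We pass to that subsequence. For each $k$ we then have a non-zero vector field $\eta^{(k)}$ over $\mathbb M$ and non-zero polynomials $P_{ij}^{(k)}$ over $\mathbb M$ of degree at most $D$. Their coefficients are annihilated by $\eta^{(k)}$, and $P^{(k)}_{ij}(x_i,x_j)=0$ with $x_0=u^{(k)}$.

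Let $\mathbf P$ be the product, over the pairs $i<j$, of the projective spaces of real polynomials of degree at most $D$ in two variables. For $p\in\mathbf P$ put
$$
Z_p=\{(y_0,\dots,y_n)\in\R^{n+1};\ p_{ij}(y_i,y_j)=0\text{ for all }i<j\}.
$$
No projection of $Z_p$ to a coordinate plane has interior points, so $\dim Z_p\le1$. After clearing denominators, the $P^{(k)}_{ij}$ define a map $\rho^{(k)}$ into $\mathbf P$ of the form considered in Lemma~\ref{lem:fibre}. Its differential annihilates $\eta^{(k)}\neq0$ on a dense open set, so it has rank less than $n$. Moreover $(u^{(k)}(x),x)\in Z_p$ for all $(x,p)$ in the graph of $\rho^{(k)}$, and hence in its closure.

Fix a closed ball $Q\subset\Omega$ of radius $R>0$. Lemma~\ref{lem:fibre} gives $p_k\in\mathbf P$ and compact connected sets $\Gamma_k\subset Q$ of diameter at least $R/2$ with $(u^{(k)}(x),x)\in Z_{p_k}$ for $x\in\Gamma_k$. Along a subsequence, $p_k\to p$ and $\Gamma_k\to\Gamma$ in the Hausdorff metric. Then $\Gamma$ is compact and connected, has diameter at least $R/2$, and $(f(x),x)\in Z_p$ for $x\in\Gamma$. This is the first assertion.

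Suppose now that $f=c_0+\sum_ic_ie^{x_i}$ with $c_1,\dots,c_n>0$. The set $Z_p$ is a finite union of points and of arcs parametrised injectively by analytic algebraic functions on $(0,1)$; see \cite[Prop.~2.9.10]{BCR}. Since $\Gamma$ is uncountable, one arc $(y_0(s),\dots,y_n(s))$ meets the graph of $f$ in uncountably many points. Then $y_0=c_0+\sum_ic_ie^{y_i}$ identically, and $y_1,\dots,y_n$ are not all constant. Collect the exponents that differ by constants. As the $c_i$ are positive, no cancellation occurs. We obtain a relation $\sum_aw_ae^{g_a}=0$ with algebraic functions $w_a\ne0$ and $g_a$, where $g_a-g_b$ is non-constant for $a\ne b$.

A shortest such relation has at least two terms, and its derivative must be proportional to it. This gives $d(g_a-g_b)=d\log(w_b/w_a)$ for some $a\neq b$. On a compact Riemann surface on which these functions are meromorphic, the left side has a pole of order at least two, while the right side has at most simple poles. This is a contradiction.
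\end{proof}

\section{Multi-layer networks of fixed size}\label{sec:deep}

In this section we show that a degenerate activation cannot be compensated by depth. One target, independent of $\sigma$, witnesses this. Choose $e_k\in\X$ and $\psi_k\in\X'$ with $\psi_j(e_k)=\delta_{jk}$, which is possible by induction and the Hahn--Banach theorem. Let $\iota_ny=\sum_{k\le n}y_ke_k$. Let $Q_n\subset\R^n$ be a closed ball about $0$ of radius at most one, so small that $\iota_n(Q_n)$ lies within distance $1/n$ of the origin in a metric of $\X$. Put
$$
K_*=\bigcup_{n\in\N}\iota_n(Q_n),\qquad f_*(x)=\sum_{k=1}^\infty2^{-k}\exp\big(\min\{\psi_k(x),1\}\big).
$$
Then $K_*$ is compact and $f_*$ is continuous.

\begin{theorem}\label{thm:deep}
If $\sigma:\X\to\X$ is analytic and degenerate, then for every $M\in\N$
$$
\inf_{\mathcal N\in\mathfrak N_M(\sigma)}\ \sup_{x\in K_*}\abs{f_*(x)-\mathcal N(x)}>0 .
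$$
\end{theorem}

For the proof we must follow the rank through the layers. We say that a smooth map $F:\R^n\to\X$ has type $(d,r)$ if $\rk(\ell\circ F)_d(x;\cdot)\le r$ for all $\ell\in\X'$ and $x\in\R^n$. We need two more lemmas.

\begin{lemma}\label{lem:up}
Let $u:\R^n\to\R$ be smooth and $d\geq2$, with $\rk u_d(x;\cdot)\le r$ for all $x$. Then $\rk u_j(x;\cdot)\le r$ for all $x$ and all $j\ge d$. In particular, type $(d,r)$ implies type $(j,r)$, both for $F$ and for $\sigma$.
\end{lemma}
\begin{proof}
Fix $x$ and regard the Taylor series of $u$ at $x$ as an element of the field of fractions of the ring of formal power series. The equations in (R2) for degree $d$ hold identically for $u$, hence for this series. By Lemma~\ref{lem:prolong}, so do the equations for degree $j$. Now take constant terms.
\end{proof}

\begin{lemma}\label{lem:space}
Let $q_1,\dots,q_a$ be real forms of degree $e\ge2$ on $\R^n$, all of whose real linear combinations have rank at most $r$. Then they lie in an ideal generated by at most $er$ complex forms with degrees in $[1,e]$.
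\end{lemma}
\begin{proof}
By (R2), the form $q=\sum_i\lambda_iq_i$ over the field $\C(\lambda_1,\dots,\lambda_a)$ has rank at most $r$. Let $v$ be a critical point of $q$ over the algebraic closure of this field. Then $q(v)=0$, and applying $\partial/\partial\lambda_i$ gives $q_i(v)=0$. So the common zero set of the $q_i$ has codimension at most $r$ over that closure, and therefore over $\C$. Apply Lemma~\ref{lem:local}(a) to the smooth part of a largest component.
\end{proof}

The bound in Lemma~\ref{lem:space} does not depend on the number of forms. This is what allows the hidden states to be infinite dimensional.

\begin{proposition}\label{prop:chain}
If the smooth maps $\sigma:\X\to\X$ and $F:\R^n\to\X$ have type $(d,r)$, then $\sigma\circ F$ has type $(d^2,5d^6r)$.
\end{proposition}
\begin{proof}
Put $D=d^2$ and fix $x\in\R^n$ and $\ell\in\X'$. The Taylor forms $F_1,\dots,F_D$ of $F$ at $x$ take values in a finite dimensional subspace $E\subset\X$. Let $g_k$ be the Taylor forms at $0$ of the slice $\langle\ell,\sigma(F(x)+\cdot)\rangle$ on $E$. By the chain rule, $(\ell\circ\sigma\circ F)_D(x;\cdot)$ is the part of degree $D$ of
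$$
\sum_{k=1}^Dg_k(F_1+\dots+F_D).
$$
Linear forms on $E$ extend to elements of $\X'$. By Lemma~\ref{lem:up}, every linear combination of the coordinates of $F_j$ therefore has rank at most $r$ when $j\ge d$. We distinguish three ranges of $k$.

For $k=1$ the contribution is $g_1(F_D)$, which has rank at most $r$.

For $2\le k<d$ it is a sum of multilinear expressions in $F_{j_1},\dots,F_{j_k}$ with $j_1+\dots+j_k=D$. In each of them some index satisfies $d\le j_i<D$. By Lemma~\ref{lem:space}, all these contributions lie in one ideal generated by at most $D^2r$ forms with degrees in $[1,D-1]$. Their sum has complex strength at most $D^2r$.

For $d\le k\le D$, Lemma~\ref{lem:up} and \eqref{eq:rkstr} show that $g_k$ is a sum of at most $Dr$ products of complex forms of positive degree. After the substitution, the part of degree $D$ of each product is a sum of at most $D$ such products. These contributions together have complex strength at most $D^3r$.

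By (R1) the total rank is at most $r+2D^2r+2D^3r\le5D^3r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $\sigma$ have type $(d_0,r_0)$. Consider a network \eqref{eq:net} with input $x=\iota_ny$. As functions of $y\in\R^n$, all $z_k$ are analytic. The map $z_0$ is linear, so it has type $(d_0,r_0)$. Suppose that $z_0,\dots,z_{k-1}$ have type $(d,r)$, with $d\ge d_0$ and $r\ge r_0$. By (R1) the argument of the $k$th neuron has type $(d,kr)$. By Lemma~\ref{lem:up} and Proposition~\ref{prop:chain}, $z_0,\dots,z_k$ then have type $(d^2,5d^6kr)$. By induction there are $d_M$ and $r_M$, independent of $n$ and of the weights, such that
$$
\rk(\mathcal N\circ\iota_n)_{d_M}(y;\cdot)\le r_M\qquad\text{for all }\mathcal N\in\mathfrak N_M(\sigma),\ y\in\R^n .
$$
Take $n=r_M+1$. On $Q_n$ we have $f_*(\iota_ny)=2^{-n}+\sum_{k\le n}2^{-k}e^{y_k}$. By Theorem~\ref{thm:rigid}, this function is not a uniform limit of functions $\mathcal N\circ\iota_n$ on the interior of $Q_n$.
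\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:two} shows that (1) implies (2). Statement (2) implies (3) with $M=2$. Theorem~\ref{thm:deep} shows that (3) implies (1). Finally, (1) and (4) are equivalent by Proposition~\ref{prop:pde}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:deep} uses only analyticity and the type. It remains valid if each neuron has its own analytic activation of type $(d_0,r_0)$, chosen freely for each accuracy. On the other hand, we claim no bound on the size of the weights in Theorem~\ref{thm:two}, and the classification concerns scalar targets. We do not know whether Theorem~\ref{thm:rigid}, and with it the implication from (3) to (1), holds for smooth functions that are not analytic.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AH} T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. {\em J. Amer. Math. Soc.} 33, 2020.
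\bibitem{BDG} F. E. Benth, N. Detering and L. Galimberti. Neural networks in Fr\'echet spaces. {\em Ann. Math. Artif. Intell.} 91, 2023.
\bibitem{BM} E. Bierstone and P. D. Milman. Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. {\em Invent. Math.} 128, 1997.
\bibitem{BDDE} A. Bik, A. Danelon, J. Draisma and R. H. Eggermont. Universality of high-strength tensors. {\em Vietnam J. Math.} 50, 2022.
\bibitem{Birch} B. J. Birch. Forms in many variables. {\em Proc. Roy. Soc. London Ser. A} 265, 1962.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.
\bibitem{Bosh} M. Boshernitzan. Universal formulae and universal differential equations. {\em Ann. of Math.} 124, 1986.
\bibitem{Buck} R. C. Buck. The solutions to a smooth PDE can be dense in $C(I)$. {\em J. Differential Equations} 41, 1981.
\bibitem{CGP} G. C. Calafiore, S. Gaubert and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. {\em IEEE Trans. Neural Netw. Learn. Syst.} 31, 2020.
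\bibitem{Campana} F. Campana. Cor\'eduction alg\'ebrique d'un espace analytique faiblement k\"ahl\'erien compact. {\em Invent. Math.} 63, 1981.
\bibitem{CWW} Z. Cheng, L.-L. Wang and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
\bibitem{Gal} L. Galimberti. $L^p$ approximation results for infinite dimensional neural networks. arXiv:2608.08230, 2026.
\bibitem{GSSV} P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. Preprint, 2024.
\bibitem{GH} P. Griffiths and J. Harris. Algebraic geometry and local differential geometry. {\em Ann. Sci. \'Ecole Norm. Sup.} 12, 1979.
\bibitem{HN} P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. {\em Amer. J. Math.} 81, 1959.
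\bibitem{Hir} H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. {\em Ann. of Math.} 79, 1964.
\bibitem{Ism} V. Ismailov. Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381, 2026.
\bibitem{KLP} D. Kazhdan, A. Lampert and A. Polishchuk. Schmidt rank and singularities. arXiv:2104.10198, 2021.
\bibitem{KZ} D. Kazhdan and T. Ziegler. Properties of high rank subvarieties of affine spaces. {\em Geom. Funct. Anal.} 30, 2020.
\bibitem{KM} A. Kriegl and P. W. Michor. {\em The Convenient Setting of Global Analysis}. Amer. Math. Soc., 1997.
\bibitem{LS} A. Lampert and A. Snowden. Two improvements in Birch's theorem on forms. arXiv:2406.18498, 2024.
\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. {\em Neural Networks} 6, 1993.
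\bibitem{MP} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. {\em Neurocomputing} 25, 1999.
\bibitem{Rubel} L. A. Rubel. A universal differential equation. {\em Bull. Amer. Math. Soc.} 4, 1981.
\bibitem{Schmidt} W. M. Schmidt. The density of integer points on homogeneous varieties. {\em Acta Math.} 154, 1985.
\bibitem{Son} S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa and M. Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.
\bibitem{Yar} D. Yarotsky. Elementary superexpressive activations. {\em Proc. ICML}, 2021. arXiv:2102.10911.
\bibitem{ZSY} S. Zhang, Z. Shen and H. Yang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. {\em J. Mach. Learn. Res.} 23, 2022.
\end{thebibliography}

\end{document}
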